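# On the dynamics of deep neural networks: sharp thresholds for initial condensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under small initialization, the input weights of the neurons in a layer tend to line up along one direction, a phenomenon called condensation. For an effective model of three-layer networks, Chen and Luo proved that every first-layer neuron condenses, provided the trajectory meets a "final stage condition". We remove this hypothesis: at every depth $L\ge3$ and for almost every initialization, all hidden neurons of the effective model condense. For three layers, the final stage condition is equivalent to condensation of both hidden layers. We then study the actual nonlinear network of width $m$, initialized at scale $m^{-\alpha}$. The threshold for condensation of every neuron is $\alpha=3/2$ in the first layer and $\alpha=2$ in the deeper layers, and the number of the last misaligned neurons has a Poisson limit. The threshold for the final stage condition is $\alpha=7/4$.

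## 1 Introduction

The scale of initialization strongly influences how a neural network (NN) trains. At large scale, training is close to kernel regression [7]. At small scale, neurons turn towards a few common directions, and the network comes to resemble a much narrower one [11, 12]. For two-layer NNs with smooth activation, the scales that produce this condensation are described in [3].

Chen and Luo [4] studied three-layer NNs by replacing the gradient flow with its leading term at the origin, the *effective dynamics*. They showed that it almost surely blows up in finite time. Their main theorem states that every first-layer neuron condenses if a family of sign conditions, the *final stage condition*, holds at some time. They supported this hypothesis by experiments and suggested that it might also be necessary. Their work leaves open whether the condition is ever reached, whether it is necessary, and whether the conclusion holds for the actual network at a given width and scale.

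We answer these questions. Our contributions are the following.

1. For the effective dynamics of any depth $L\ge3$ and any width, every hidden neuron condenses for almost every initialization (Theorem 4.4).
2. For $L=3$, the final stage condition is reached if and only if both hidden layers condense. It therefore holds almost surely, although first-layer condensation alone does not imply it (Theorem 4.4 and Example 4.5).
3. For the nonlinear gradient flow with width $m\to\infty$ and scale $\varepsilon=m^{-\alpha}$, we determine at every depth the threshold in $\alpha$ for condensation of all neurons of a layer, together with a Poisson limit law (Theorem 5.7). For $L=3$ we also determine the threshold for the final stage condition (Theorem 5.8).

For three layers and input dimension at least two, the last item gives the table below. Each entry holds with probability tending to one. It refers to the *initial stage*, which includes the whole first plateau and lasts until the loss has dropped by a fixed amount.

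| Scale $\varepsilon=m^{-\alpha}$ | All first-layer neurons condense | Final stage condition is reached | All second-layer neurons condense |
|---|---|---|---|
| $1/2<\alpha<3/2$ | no | no | no |
| $3/2<\alpha<7/4$ | yes | no | no |
| $7/4<\alpha<2$ | yes | yes | no |
| $\alpha>2$ | yes | yes | yes |

The exponents have a common origin. The signal is shared among the neurons of a layer according to a uniformly random unit vector, whose smallest coordinate is of order $m^{-3/2}$. For the three columns, this coordinate must exceed $\varepsilon$, $\varepsilon m^{1/4}$ and $\varepsilon m^{1/2}$ respectively. We do not treat the borderline values of $\alpha$.

Section 2 reviews earlier work. Section 3 sets up the model and proves blow-up. Section 4 treats condensation in the effective dynamics, and Section 5 treats wide nonlinear networks.

## 2 Related Works

Maennel et al. [12] described the alignment of neurons in two-layer ReLU networks. Luo et al. [11] drew the corresponding phase diagram, and Zhou et al. [16] gave an empirical diagram for three layers. Chen et al. [3] proved initial condensation for wide two-layer networks with smooth activation, measuring it in the Frobenius norm of the layer.

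The closest work is [4], from which we take the effective dynamics, the final stage condition and the neuron-by-neuron notion of condensation. The same authors later applied their analysis to transformers [5], where the condition is still an assumption.

Alignment of whole weight matrices is well understood. Ji and Telgarsky [9] derived rank-one alignment in deep linear networks from the conservation laws of [1, 6], and the first step of our Proposition 3.2 follows their idea. Jacot et al. [8] studied escape paths of linear networks. Kumar and Haupt [10] and Bantzis et al. [2] studied escape directions of homogeneous networks, using changes of time as we also do. Rawal and DeWeese [13] obtained escape times and alignment for deep networks with smooth activation, and Watanabe et al. [15] treated the escape of wide Gaussian linear networks.

Convergence of a normalized matrix gives no information on the direction of a row that carries a vanishing share of its norm. In our setting the layers become nearly rank one in operator norm for every $\alpha>1/2$, so the thresholds above cannot be seen at that level.

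## 3 Preliminaries

### 3.1 Notations

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For $\theta=(W_1,\dots,W_L)$, put $\|\theta\|=\max_l\|W_l\|$ and $\|\theta\|_F^2=\sum_l\|W_l\|_F^2$. The input weight $w_{l,i}$ of neuron $i$ in layer $l$ is the $i$-th row of $W_l$, written as a column. The restriction of a vector $\xi$ to an index set $S$ is $\xi_S$. For vectors and matrices, $O(\cdot)$ refers to the Euclidean and operator norms. Positive constants $C,c$ may change from line to line.

### 3.2 Problem Formulation

Let $L\ge3$, $W_1\in\mathbb R^{m\times d}$, $W_2,\dots,W_{L-1}\in\mathbb R^{m\times m}$ and $W_L\in\mathbb R^{1\times m}$. The network and its empirical risk are
$$z_1(x)=W_1x,\quad z_{l+1}(x)=W_{l+1}\sigma(z_l(x)),\quad f_\theta=z_L,\qquad R(\theta)=\frac1{2n}\sum_{k=1}^n(f_\theta(x_k)-y_k)^2 .$$
We assume $\sigma\in C^2$, $\sigma(0)=0$ and $\sigma'(0)=1$. Any $\sigma'(0)\neq0$ reduces to this case after multiplying the weights and labels by $\sigma'(0)$. We also assume $\mu=\frac1n\sum_ky_kx_k\ne0$, and set
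$$v=\frac{\mu}{|\mu|},\qquad \Sigma=\frac1{n|\mu|}\sum_kx_kx_k^T .$$
Gaussian initialization means that all entries are independent $\mathcal N(0,\varepsilon^2)$. After a constant rescaling of time, the gradient flow is
$$\dot\theta=F(\theta):=-|\mu|^{-1}\nabla R(\theta).\tag{3.1}$$

Let $\beta=(W_L\cdots W_1)^T$, and define the energy $E=\langle\beta,v\rangle$. When $\sigma$ is the identity, (3.1) becomes the **linear dynamics** $\dot\theta=\bar F(\theta):=\nabla(E-\frac12\beta^T\Sigma\beta)$. Explicitly,
$$\dot W_l=g_lh_{l-1}^T,\qquad g_l=(W_L\cdots W_{l+1})^T,\qquad h_l=W_l\cdots W_1(v-\Sigma\beta),\tag{3.2}$$
with $g_L=1$ and $g_0=\beta$. Setting $\Sigma=0$ gives the **effective dynamics** $\dot\theta=\nabla E$. For $L=3$, in the variables $a=W_3^T$, $b=W_2$, $c=W_1v$, it is the system of [4]:
$$\dot a=bc,\qquad \dot b=ac^T,\qquad \dot c=b^Ta.\tag{3.3}$$

Two facts will be used repeatedly. First, $\beta$ is multilinear, so its $j$-th derivative is bounded by $C\|\theta\|^{L-j}$. This holds with respect to both $\|\cdot\|$ and $\|\cdot\|_F$, uniformly in $m$. Second, the linear and effective dynamics commute with the **hidden rotations**
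$$W_l\mapsto O_lW_lO_{l-1}^T,\qquad O_0=I,\quad O_L=1,\quad O_1,\dots,O_{L-1}\in O(m),$$
which also preserve the Gaussian law. The nonlinear flow does not have this symmetry.

### 3.3 Blow Up

Put $r=|W_L|$.

**Proposition 3.1** (conservation laws [1, 6]). *Along (3.2), the matrices $D_l=W_{l+1}^TW_{l+1}-W_lW_l^T$ are constant, and $\frac{d}{dt}\|W_l\|_F^2=2(E-\beta^T\Sigma\beta)$. If $\|\theta(0)\|\le3\rho$, then $\|D_l\|\le9\rho^2$ and $\|\theta\|^2\le r^2+9L\rho^2$.*

*Proof.* Both terms of $D_l$ have derivative $g_lh_l^T+h_lg_l^T$, and $\langle g_l,h_l\rangle=E-\beta^T\Sigma\beta$. The last bound follows from $\|W_l\|^2\le\|W_{l+1}\|^2+\|D_l\|$. ∎

Write $p_l=g_l/|g_l|$. Given unit vectors $u_1,\dots,u_{L-1}$, we always set $u_0=v$, $u_L=1$ and $\Pi_l=I-u_lu_l^T$.

**Proposition 3.2** (growth and alignment). *There are constants $K_0$, $C$ and $\bar r_0\le1$, depending only on $L$ and $\|\Sigma\|$, with the following property. Consider either*

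- *the effective dynamics, with $\bar r=\infty$ and $\delta=\rho/r$, or*
- *the linear dynamics, with $\bar r\le\bar r_0$ and $\delta=\rho/r+r$.*

*Suppose that $\|\theta(0)\|\le3\rho$ and that, at some time $t_1$,*
$$K_0\rho\le r<\bar r,\qquad E>0,\qquad\|W_1\Pi_0\|\le4\rho.\tag{3.4}$$
*Then $r$ increases after $t_1$ and tends to $\bar r$ at a finite time $T$. The limits $u_l=\lim_{t\to T}p_l$ exist for $1\le l<L$. On $[t_1,T)$,*
$$\dot r\ge \tfrac18r^{L-1},\qquad\dot r=r^{L-1}(1+O(\delta)),\qquad|p_l-u_l|\le C\rho\delta/r\quad(1\le l<L),\tag{3.5}$$
$$\|W_l-ru_lu_{l-1}^T\|\le Cr\delta\quad(1\le l\le L),\tag{3.6}$$
*and for $1\le l<L$,*
$$\|\Pi_lW_l\|+\|W_{l+1}\Pi_l\|\le C\rho,\qquad|\Pi_lW_lu_{l-1}|\le C\rho\delta,\qquad|\Pi_lg_l|\le C\rho\delta r^{L-l-1}.\tag{3.7}$$
*The bounds (3.6) and (3.7) remain valid, with adjusted constants, for any unit vectors $u_l$ that satisfy the last bound in (3.5).*

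*Proof.* **Step 1: algebraic structure.** Let $r\ge K_0\rho$. We claim that
$$W_l=r_lp_lp_{l-1}^T+N_l,\quad r_l=r+O(\rho^2/r),\quad N_l^Tp_l=0,\quad\|N_l\|\le C\rho,\quad|N_lp_{l-1}|\le C\rho^2/r.\tag{3.8}$$
For $l=L$ this holds with $N_L=0$. If it holds for $l+1$, Proposition 3.1 gives $W_lW_l^T=r^2p_lp_l^T+O(\rho^2)$. Put $r_l=|W_l^Tp_l|$ and $N_l=(I-p_lp_l^T)W_l$. Then $r_l^2=r^2+O(\rho^2)>0$ and $W_l^Tp_l=r_lp_{l-1}$. Moreover $N_lN_l^T=O(\rho^2)$ and
$$r_lN_lp_{l-1}=(I-p_lp_l^T)W_lW_l^Tp_l=O(\rho^2).$$
This proves (3.8). In particular, $|\beta|=r_1\cdots r_L=r^L(1+O(\rho^2/r^2))$.

**Step 2: growth.** We have $|\Pi_0p_0|\le\|W_1\Pi_0\|/r_1$ and $E=|\beta|\langle p_0,v\rangle$. Hence $\langle p_0,v\rangle>1/2$ at time $t_1$. As long as this inequality holds and $r<\bar r$,
$$r\dot r=E-\beta^T\Sigma\beta\ge r^L/8,\qquad\|\dot W_1\Pi_0\|\le C\|\Sigma\|r^{2L-1}\le C\|\Sigma\|r^L\dot r .$$
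Integration gives $|\Pi_0p_0|\le C\delta_0$, where $\delta_0=\rho/r+\|\Sigma\|r^L$. For large $K_0$ and small $\bar r_0$ this is at most $1/2$, so the inequality persists. Thus $|p_0-v|\le C\delta_0\le C\delta$. The first two assertions of (3.5) follow, and $T<\infty$ because $L\ge3$.

**Step 3: convergence of directions.** By (3.8) and Step 2, $h_l=r^l(p_l+O(\delta_0))$. Hence, for $l\ge1$,
$$|(I-p_lp_l^T)h_l|=|N_lh_{l-1}|\le C\rho\delta_0r^{l-1}.$$
Differentiate $r_{l+1}p_l=W_{l+1}^Tp_{l+1}$ and project onto $p_l^\perp$:
$$r_{l+1}\dot p_l=(I-p_lp_l^T)\big(|g_{l+1}|h_l+N_{l+1}^T\dot p_{l+1}\big).$$
Since $\dot p_L=0$, downward induction gives $|\dot p_l|\le C\rho\delta_0r^{L-3}$. Therefore
$$|dp_l/dr|\le C\big(\rho^2r^{-3}+\|\Sigma\|\rho r^{L-2}\big).$$
Integrating from $r$ to $\bar r$ shows that $u_l$ exists and completes (3.5).

Finally, (3.6) and (3.7) follow by substituting $|p_l-u_l|\le C\rho\delta/r$ and $|p_0-v|\le C\delta$ into (3.8). For example,
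$$|\Pi_lW_lu_{l-1}|\le r_l|\Pi_lp_l|+|N_lp_{l-1}|+\|N_l\|\,|u_{l-1}-p_{l-1}|\le C\rho\delta .\qquad∎$$

**Theorem 3.3** (blow up). *Every solution of the effective dynamics satisfies exactly one of the following.*

1. *$E\le0$ at all times, and the solution is global and bounded.*
2. *The solution blows up at a finite time $T^*$, the conclusions of Proposition 3.2 hold near $T^*$, and $r\sim((L-2)(T^*-t))^{-1/(L-2)}$.*

*The initial data of the first kind form a Lebesgue null set.*

*Proof.* If $E\le0$ throughout, the Frobenius norms do not increase, so the solution is global and bounded.

Suppose $E(t_0)>0$. Since $\dot E=\|\nabla E\|_F^2$, we have $\frac d{dt}r^2\ge2E(t_0)$ after $t_0$. By Proposition 3.1 the solution exists as long as $r$ is bounded, so $r\to\infty$. As $W_1\Pi_0$ is constant, (3.4) eventually holds with $\rho=\|\theta(0)\|$. The rate follows from $\frac d{dt}r^{2-L}\to2-L$.

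Let $A$ be the set of data of the first kind in a closed Frobenius ball centered at $0$. It is compact, and the time-one map $\Phi$ sends it into itself. The energy is affine in each coordinate, so $\operatorname{div}\nabla E=0$. By Liouville's theorem, $\Phi$ preserves volume. Thus $\Phi(A)$ has full measure in $A$, and
$$\int_AE\circ\Phi=\int_{\Phi(A)}E=\int_AE .$$
But $E\circ\Phi>E$ outside the null set $\{\nabla E=0\}$. Hence $A$ is null. ∎

From now on, $u_1,\dots,u_{L-1}$ denote the blow-up directions of the **effective** dynamics. They are functions of the initial data, defined almost everywhere.

## 4 Final Stage Condition

For $L=3$, let $b_i$ and $b^i$ be the $i$-th row and column of $b$.

**Definition 4.1** (final stage condition [4]). A parameter satisfies the *final stage condition* if, for all $i,j$,
$$c_i\,a^Tb^i>0,\qquad a_i\,b_ic>0,\qquad c_ic_j\langle b^i,b^j\rangle>0,\qquad a_ia_j\langle b_i,b_j\rangle>0 .$$

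In [4], a solution of (3.3) is called *condensed* if $|c_i|\to\infty$ for every $i$. We impose this requirement on all hidden layers.

**Definition 4.2** (full condensation). A solution of the effective dynamics is *fully condensed* if it blows up and $|\langle w_{l,i},u_{l-1}\rangle|\to\infty$ for all $l<L$ and all $i$. We write $\varphi_{l,i}\in[0,\pi/2]$ for the angle between $w_{l,i}$ and the line $\mathbb Ru_{l-1}$, with the value $\pi/2$ if $w_{l,i}=0$.

**Proposition 4.3** (dichotomy). *Consider a solution of the effective dynamics that blows up, and let $l<L$. If $u_{l,i}\ne0$, then $|\langle w_{l,i},u_{l-1}\rangle|\to\infty$ and $\varphi_{l,i}=O((T^*-t)^{1/(L-2)})$. If $u_{l,i}=0$, then $\langle w_{l,i},u_{l-1}\rangle\to0$. Likewise, the $i$-th entry of $W_L$ diverges if $u_{L-1,i}\neq0$ and tends to $0$ otherwise.*

*Proof.* Decompose $W_lu_{l-1}$ along $u_l$ and $u_l^\perp$. By (3.6) and (3.7),
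$$\langle w_{l,i},u_{l-1}\rangle=u_{l,i}(r+O(1))+O(1/r).$$
The matrix $W_l\Pi_{l-1}$ is bounded, which gives the estimate of the angle. For the last statement, decompose $W_L^T=g_{L-1}$ in the same way. ∎

**Theorem 4.4** (condensation). *Consider the effective dynamics with any $L\ge3$ and $m\ge1$.*

1. *Almost every initial datum gives a fully condensed solution. Under Gaussian initialization, $u_1,\dots,u_{L-1}$ are independent and uniform on the sphere, and they are independent of $W_1(0)\Pi_0$.*
2. *For $L=3$ and every initial datum, the final stage condition holds at some time if and only if the solution is fully condensed. This is also equivalent to $|a_i|\to\infty$ and $|c_i|\to\infty$ for all $i$.*

*Proof.* (1) A hidden rotation sends $(u_l)$ to $(O_lu_l)$ and preserves the Gaussian law. The law of $(u_l)$ is therefore the product of the uniform measures. Almost surely no coordinate vanishes, and Proposition 4.3 applies. The Gaussian and Lebesgue measures have the same null sets. Finally, the $u_l$ are determined by the closed system for $(W_1v,W_2,\dots,W_L)$, whose initial data are independent of $W_1(0)\Pi_0$.

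(2) By Proposition 4.3, full condensation and the divergence of all $a_i,c_i$ are each equivalent to blow-up with all coordinates of $u_1,u_2$ nonzero.

Suppose this holds. By (3.6), $(a,b,c)/r\to(u_2,u_2u_1^T,u_1)$. The limit satisfies the final stage condition, which is open and invariant under positive scaling. So the condition holds near $T^*$.

Conversely, suppose the condition holds at $t_0$. We use the persistence argument of [4]. After changing the signs of some first-layer neurons, all entries of $c$, $\dot c$ and $b^Tb$ are positive at $t_0$. The identities
$$\ddot c=(b^Tb+|a|^2I)c,\qquad\tfrac d{dt}(b^Tb)=\dot cc^T+c\dot c^T$$
show that they stay positive. Since $E=\langle c,\dot c\rangle>0$, the solution blows up. No $c_i$ tends to $0$, so Proposition 4.3 gives $u_{1,i}\ne0$ for all $i$. Exchanging $(a,b,c)$ with $(c,b^T,a)$ gives the same conclusion for $u_2$. ∎

**Example 4.5.** Let $L=3$ and $m\ge2$. Take a fully condensed solution and rotate its second hidden layer so that $u_2$ has a zero coordinate. The curve $c(t)$ is unchanged, so the new solution is condensed in the sense of [4]. By Theorem 4.4, it never satisfies the final stage condition.

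**Corollary 4.6** (fixed width). *For almost every $\vartheta_0$ and every $\phi>0$, the following holds for all small $\varepsilon$. The nonlinear flow (3.1) from $\varepsilon\vartheta_0$ reaches a point at which all $\varphi_{l,i}<\phi$ and, if $L=3$, the final stage condition holds.*

*Proof.* The curve $\varepsilon^{-1}\theta(\varepsilon^{2-L}t)$ follows the field $\varepsilon^{1-L}F(\varepsilon\,\cdot)$, which equals $\nabla E+O(\varepsilon)$ on compact sets. It therefore converges to the effective solution on compact subintervals of $[0,T^*)$. The required properties are open, and they hold for the effective solution near $T^*$. ∎

## 5 Condensation in Wide Networks

We now determine how small $\varepsilon$ must be in terms of $m$. Fix $L$, $\sigma$, the data and $\alpha>1/2$. Use Gaussian initialization with
$$\varepsilon=m^{-\alpha},\qquad\rho=\varepsilon\sqrt m,\qquad\lambda=\log m .$$
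A constant prefactor in $\varepsilon$ would change nothing below. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$. The standard Gaussian and spherical concentration bounds that we use can be found in [14].

We first choose a large constant $K\ge\max(K_0,3)$, then a small constant $r_0>0$, and finally let $m\to\infty$. The constants $C,c$ may depend on $K$ and on the fixed quantities, but not on $r_0$ or $m$. The **initial stage** of (3.1) is the interval from time $0$ until $|W_L|$ first equals $r_0$.

### 5.1 Comparison of the Dynamics

Let $\mathcal G$ be the event that, at time $0$,
$$\|\theta\|\le3\rho,\qquad|W_L|\ge0.9\rho,\qquad|W_{L-1}\cdots W_1v|\ge0.9\rho^{L-1},\qquad|E|\le m^{-1/4}\rho^L .$$
It is invariant under hidden rotations and holds w.h.p. For the last condition, note that $E(0)$ is conditionally a centered Gaussian with standard deviation $\varepsilon|W_{L-1}\cdots W_1v|$. We work on $\mathcal G$ from now on.

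**Proposition 5.1** (escape). *There is a time $t_1\le C\rho^{2-L}$ at which both the effective and the linear solution satisfy $r\ge K\rho$, $E>0$ and $\|W_1\Pi_0\|\le4\rho$. On $[0,t_1]$, both satisfy $c\rho\le r\le\|\theta\|\le C\rho$.*

*Proof.* Measure weights in units of $\rho$ and time in units of $\rho^{2-L}$. The effective dynamics is unchanged, and in the linear dynamics $\Sigma$ becomes $\rho^L\Sigma$.

For the effective solution there is $t_0=t_0(L)>0$ such that $\|\theta\|\le4$, $r\ge1/2$ and $|h_{L-1}|\ge1/2$ on $[0,t_0]$. On this interval $\dot E\ge|h_{L-1}|^2\ge1/4$, so $E(t_0)\ge t_0/8$. Afterwards $\frac d{dt}r^2\ge t_0/4$, and $r$ reaches $2K$ at a bounded time, which defines $t_1$. Up to that time $\|\theta\|\le C$, by Proposition 3.1. Gronwall's inequality keeps the linear solution within distance $C\rho^L$ of the effective one. ∎

Let $\bar\theta(t)$ be the linear solution, and mark its associated quantities with a bar. For the rest of the paper,
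$$r=|\bar W_L(t)|,\qquad\delta=\rho/r+r,\qquad\eta=\lambda r/\sqrt m .$$
Apply Proposition 3.2 with $\bar r=2r_0$, and let $T$ be the time at which $r=2r_0$. Then $T\le C\rho^{2-L}$, and $\eta\le r\le\delta\le C$ on $[0,T]$.

On $[t_1,T]$ we have $r^{L-2}dt=(1+O(\delta))\,dr/r$. Together with Proposition 5.1, this gives
$$\int_0^Tr^{L-2}\le C\lambda,\qquad\int_0^T\delta r^{L-2}\le C,\qquad\int_0^tr^{L-2+j}\le Cr(t)^j\quad(1\le j\le L).\tag{5.1}$$
It also gives $\int_{t'}^tr^{L-2}(1+C\delta)\le\log(r(t)/r(t'))+C'$ for $t'\le t$. Consequently, for nonnegative functions $x$ and $\psi$ with $x(0)=0$,
$$\dot x\le r^{L-2}\big[(1+C\delta)x+\psi\big]\quad\Longrightarrow\quad x(t)\le C'r(t)\int_0^tr^{L-3}\psi .\tag{5.2}$$

The next proposition shows that, after a change of time, perturbations grow no faster than the weights themselves.

**Proposition 5.2** (stability). *Let $\hat F$ be a locally Lipschitz vector field, let $t_1\le T'\le T$, and let $\kappa=\kappa_m\to0$. Suppose that, whenever $t\le T'$ and $\|\Delta\|_F\le r^2$,*
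$$\|(\hat F-\bar F)(\bar\theta+\Delta)\|_F\le Cr^{L-1}(\kappa r+\|\Delta\|_F).\tag{5.3}$$
*Let $\hat\theta$ be the flow of $\hat F$ from $\theta(0)$. There is an increasing change of time $\tau$, equal to the identity on $[0,t_1]$, such that on $[0,T']$*
$$\dot\tau=1+O(\kappa r),\qquad\|\hat\theta(\tau(t))-\bar\theta(t)\|_F\le C\kappa r^2 .$$

*Proof.* Write $\tilde\theta=\hat\theta\circ\tau$ and $\Delta=\tilde\theta-\bar\theta$. For $t>t_1$, define $\tau$ by $\dot\tau=E(\bar\theta)/E(\tilde\theta)$. We show that, as long as $\|\Delta\|_F\le r^2$,
$$\tfrac d{dt}\|\Delta\|_F\le r^{L-2}\big[(1+C\delta)\|\Delta\|_F+C\kappa r^2\big].\tag{5.4}$$
Then (5.1) and (5.2) give $\|\Delta\|_F\le C\kappa r^2$. This closes the continuity argument and also yields the bound on $\dot\tau$.

On $[0,t_1]$ we have $\delta\ge c$, and $\bar F$ has Lipschitz constant $C\rho^{L-2}$ in the relevant ball. So (5.4) holds there.

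Let $t>t_1$ and $G=\bar F/E$. Then
$$\dot\Delta=E(\bar\theta)\big(G(\tilde\theta)-G(\bar\theta)\big)+\dot\tau\,(\hat F-\bar F)(\tilde\theta).\tag{5.5}$$
Let $\bar u_l$ be the directions that Proposition 3.2 assigns to the linear solution, with projections $\bar\Pi_l$. Put $\theta^*=(r\bar u_l\bar u_{l-1}^T)_l$ and $q_l=\bar u_l^T\Delta_l\bar u_{l-1}$. At $\theta^*$ we have $E=r^L$, $DE[\Delta]=r^{L-1}\sum_lq_l$ and
$$D^2E[\Delta,\Delta]=2r^{L-2}\Big(\sum_{l<j}q_lq_j+J\Big),\qquad J=\sum_{l=1}^{L-1}\langle\bar\Pi_l\Delta_{l+1}^T\bar u_{l+1},\bar\Pi_l\Delta_l\bar u_{l-1}\rangle .$$
The vectors in $J$ represent mutually orthogonal blocks of $\Delta$, so $2J\le\|\Delta\|_F^2$. Hence
$$D^2\log E(\theta^*)[\Delta,\Delta]=r^{-2}\Big(2J-\sum_lq_l^2\Big)\le r^{-2}\|\Delta\|_F^2 .$$

By (3.6), the segment from $\bar\theta$ to $\tilde\theta$ lies within operator distance $C_0r\delta$ of $\theta^*$, where $C_0$ does not depend on $K$ or $r_0$. Since $\delta\le1/K+2r_0$, we can choose $K$ and $r_0$ so that $E\ge r^L/2$ on this segment. By multilinearity, at every point of the segment,
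$$E=r^L(1+O(\delta)),\qquad D^2\log E\le r^{-2}(1+C\delta)I,\qquad D(G-\nabla\log E)=O(r^{L-2}).$$
The inner product of $\Delta$ with the first term of (5.5) is therefore at most $r^{L-2}(1+C\delta)\|\Delta\|_F^2$. The second term is bounded by (5.3), since $\dot\tau\le C$. This proves (5.4). ∎

**Proposition 5.3** (common directions). *The linear solution satisfies (3.6) and (3.7) on all of $[0,T]$, with the directions $u_l$ of the effective dynamics.*

*Proof.* Let $T'$ be the time at which $r=\sqrt\rho$. Up to $T'$, the field $\hat F=\nabla E$ satisfies (5.3) with $\kappa=\rho$, because $\|\hat F-\bar F\|_F\le Cr^{2L-1}\le C\rho r^L$. So $\bar p_l(T')$ is within $C\rho$ of the effective vector $p_l(\tau(T'))$, and the effective solution has $|W_L|\ge\sqrt\rho/2$ at that time.

By (3.5), these two vectors are within $C\rho$ of $\bar u_l$ and $u_l$ respectively. Thus $|\bar u_l-u_l|\le C\rho\le C\rho\delta/r$, and the last sentence of Proposition 3.2 applies on $[t_1,T]$. On $[0,t_1]$ the bounds follow directly from Proposition 5.1. ∎

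### 5.2 Estimates for Single Neurons

Fix an orthonormal basis $v_1=v,v_2,\dots,v_d$ of $\mathbb R^d$, and put
$$X=\Pi_1\big(\bar W_1-W_1(0)\Pi_0\big).$$
For $1\le l<L$, we consider the following vectors $\xi(t)\perp u_l$, each with a bound $|\xi|\le CB$.

| $\xi$ | $\Pi_l\bar g_l$ | $\Pi_l\bar W_l\cdots\bar W_1v_j$ | $\Pi_lW_l(0)u_{l-1}$ | $Xv$ | $Xv_j$, $j\ge2$ |
|---|---|---|---|---|---|
| $B$ | $\rho\delta r^{L-l-1}$ | $\rho r^{l-1}$ | $\rho$ | $\rho\delta$ | $\rho r^L$ |

In the last two columns, $l=1$. The first four bounds follow from (3.7) and $\|\theta(0)\|\le3\rho$. The last follows from (3.7) and (5.1), since $Xv_j=-\int_0^t\langle\Sigma\bar\beta,v_j\rangle\,\Pi_1\bar g_1$ for $j\ge2$.

Let $S_1=\{i:|u_{1,i}|\le\varepsilon\}$.

**Proposition 5.4** (delocalization). *W.h.p., $|u_{l,i}|\le\lambda/\sqrt m$ for all $1\le l<L$ and all $i$, and each vector in the table satisfies*
$$|\xi_S(t)|\le C\big(\sqrt{|S|}+\lambda\big)B(t)/\sqrt m\qquad(0\le t\le T)$$
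*for every singleton $S$ and, when $l=1$, for $S=S_1$.*

*Proof.* We use concentration on the unit sphere in dimension $m$ or $m-1$: a $1$-Lipschitz function exceeds its mean by $\lambda/\sqrt m$ with probability at most $2e^{-c\lambda^2}$. Since $u_l$ is uniform, this gives the first assertion.

Fix a deterministic $t$. The law of $(u_l,\xi(t\wedge T)1_{\mathcal G})$ is invariant under simultaneous rotations. Given $u_l$ and the norm of the second vector, that vector is therefore uniform on a sphere in $u_l^\perp$. The set $S$ is determined by $u_l$, and the conditional mean of $|\xi_S|^2$ is at most $|S||\xi|^2/(m-1)$. So the bound holds at time $t\wedge T$, except with probability $2e^{-c\lambda^2}$.

Take a union bound over a time grid of mesh $\rho^{2L}/m$, which has polynomially many points. The vectors are $C$-Lipschitz in time and $B\ge\rho^{2L}$, so the bound extends to all $t\le T$. ∎

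We now pass to the nonlinear flow. Let $\mathcal E_{l,S}$ be the Euclidean distance between the nonlinear and linear networks, restricted to the incoming and outgoing weights of the neurons $i\in S$ of layer $l$. Thus $\mathcal E_{l,S}^2=\sum_{i\in S}\mathcal E_{l,i}^2$.

**Proposition 5.5** (nonlinear error). *W.h.p. there is a change of time $\tau$ such that the nonlinear solution at time $\tau(t)$ satisfies, for all $t\le T$, $1\le l<L$ and $S\subset\{1,\dots,m\}$,*
$$\|\theta-\bar\theta\|_F\le C\eta r,\qquad\mathcal E_{l,S}\le Cr\big(\lambda^2\varepsilon+\eta|(u_l)_S|\big).\tag{5.6}$$

*Proof.* **Step 1: the whole network.** Let $\theta=\bar\theta+\Delta$ with $\|\Delta\|_F\le r^2$. Let $Z$ be the largest absolute value of a hidden preactivation on the data. For small $r_0$, induction over the layers gives $|z_l(x_k)|\le Cr^l\le1$. Hence
$$\sigma(z_l(x_k))=\Lambda_{l,k}z_l(x_k),\qquad\operatorname{diag}\sigma'(z_l(x_k))=\Lambda'_{l,k},$$
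with diagonal matrices $\Lambda_{l,k},\Lambda'_{l,k}=I+O(Z)$.

Define forward vectors, backward vectors and residuals by
$$h_{0,k}=x_k,\quad h_{l,k}=\Lambda_{l,k}W_lh_{l-1,k},\qquad g_{L,k}=1,\quad g_{l,k}=\Lambda'_{l,k}W_{l+1}^Tg_{l+1,k},\qquad e_k=\frac{y_k-f_\theta(x_k)}{n|\mu|}.$$
The $l$-th block of $F$ is $\sum_ke_kg_{l,k}h_{l-1,k}^T$. Replacing the diagonal matrices by $I$ turns $F$ into $\bar F$. It changes $z_l$ and $h_{l,k}$ by $O(Zr^l)$, $g_{l,k}$ by $O(Zr^{L-l})$, and $e_k$ by $O(Zr^L)$. Therefore $\|(F-\bar F)(\theta)\|_F\le CZr^{L-1}$.

By Proposition 5.4, all coordinates of $\bar W_l\cdots\bar W_1x_k$, for $l<L$, are $O(\eta)$. So $Z\le C\eta+C\|\Delta\|_F+CrZ$, and the last term can be absorbed for small $r_0$. This proves (5.3) with $\kappa=\lambda/\sqrt m$. Proposition 5.2 now gives the first bound in (5.6), together with $\dot\tau=1+O(\eta)$ and $Z\le C\eta$.

**Step 2: a set of neurons.** Let $U$ have columns $w_{l,i}$ for $i\in S$, and let $V$ consist of the corresponding columns of $W_{l+1}$. Put $M_k=\dot\tau e_kg_{l+1,k}h_{l-1,k}^T$. With the diagonal matrices restricted to $S$,
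$$\dot U=\sum_kM_k^TV\Lambda'_{l,k},\qquad\dot V=\sum_kM_kU\Lambda_{l,k}.$$
The linear solution satisfies $\dot{\bar U}=\bar M^T\bar V$ and $\dot{\bar V}=\bar M\bar U$, where $\bar M=\bar g_{l+1}\bar h_{l-1}^T$. By (3.6) and Step 1,
$$\|\bar M\|\le r^{L-2}(1+C\delta),\qquad\|M_k\|_F\le Cr^{L-2},\qquad\Big\|\sum_kM_k-\bar M\Big\|_F\le C\eta r^{L-2}.$$
Using $\|AA'\|_F\le\|A\|_F\|A'\|$, we obtain
$$\dot{\mathcal E}_{l,S}\le r^{L-2}\big[(1+C\delta)\mathcal E_{l,S}+C\eta(\|U\|+\|V\|)\big].$$
Only the operator norms of $U$ and $V$ appear here. By (3.7),
$$\|\bar U\|+\|\bar V\|\le C\big(\rho+r|(u_l)_S|\big),\tag{5.7}$$
and $\|U\|+\|V\|$ exceeds the left side by at most $2\mathcal E_{l,S}$. Since $\eta\le\delta$, we may apply (5.2) with $\psi=C\eta(\rho+r|(u_l)_S|)$. The integrals (5.1) give the second bound in (5.6). ∎

In particular, the nonlinear solution has $|W_L|=r(1+o(1))$, so $[0,\tau(T)]$ contains the initial stage. By (3.6) and (5.6), the loss decreases during this stage by $|\mu|r_0^L(1+O(r_0))+o(1)$, which is bounded below independently of $m$. In the remaining proofs, nonlinear quantities are evaluated at time $\tau(t)$.

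**Proposition 5.6** (expansion of a neuron). *W.h.p., uniformly in $t\le T$, $1\le l<L$ and $i$,*
$$w_{l,i}=w_{l,i}(0)+ru_{l,i}\big(u_{l-1}+O(\delta)\big)+O(\lambda^2\varepsilon),\tag{5.8}$$
$$w_{1,i}=\Pi_0w_{1,i}(0)+ru_{1,i}\big(v+O(\delta)\big)+O(\lambda^2\varepsilon\delta).\tag{5.9}$$
*The same expansions hold for the linear solution.*

*Proof.* We have
$$\bar W_l-W_l(0)=u_lu_l^T\big(\bar W_l-W_l(0)\big)+\int_0^t\Pi_l\bar g_l\bar h_{l-1}^T .$$
By (3.6), row $i$ of the first term is $ru_{l,i}(u_{l-1}+O(\delta))^T$. By Proposition 5.4 and (5.1), row $i$ of the integral has norm at most $C\lambda\varepsilon\int_0^T\delta r^{L-2}\le C\lambda\varepsilon$.

In the same way, with $X_i$ the $i$-th row of $X$ written as a column,
$$\bar w_{1,i}=\Pi_0w_{1,i}(0)+ru_{1,i}\big(v+O(\delta)\big)+X_i,\qquad|X_i|\le C\lambda\varepsilon\delta.\tag{5.10}$$
Apply (5.6) with $S=\{i\}$ to pass to the nonlinear solution. ∎

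### 5.3 Thresholds

Let $N_l(\phi)$ be the number of neurons in layer $l$ of the nonlinear network with $\varphi_{l,i}>\phi$. Let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^{d-1}$. Define
$$\alpha_1=\tfrac32,\qquad s_1=\varepsilon m^{3/2},\qquad\Gamma_1=\sqrt{2/\pi}\;\mathbb E\chi,$$
$$\alpha_l=2,\qquad s_l=\varepsilon m^2,\qquad\Gamma_l=\sqrt{2/\pi}\qquad(2\le l<L).$$

**Theorem 5.7** (condensation of every neuron). *Consider the nonlinear gradient flow (3.1) with $L\ge3$ and $\alpha>1/2$. Let $1\le l<L$, and assume $d\ge2$ if $l=1$.*

1. *Let $\alpha>\alpha_l$ and $\phi\in(0,\pi/2)$. Let $r_-\le r_+$ be sequences with $r_-/s_l\to\infty$ and $r_+\to0$. W.h.p., $N_l(\phi)=0$ at every time of the initial stage at which $r_-\le|W_L|\le r_+$.*
2. *Let $\alpha>\alpha_l$, $\phi\in(0,\pi/2)$ and $x>0$. At the first time when $|W_L|=xs_l$, the count $N_l(\phi)$ converges in distribution to a Poisson variable with mean $\Gamma_l/(x\tan\phi)$.*
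3. *Let $\alpha<\alpha_l$. There are $c,\phi_0>0$, independent of $r_0$, such that w.h.p.*
$$N_l(\phi_0)\ge c\min(m,m^{\alpha_l-\alpha})$$
*at every time of the initial stage.*

*Proof.* By Theorem 4.4, we may write $u_l=\gamma/|\gamma|$, where $\gamma$ is a standard Gaussian vector independent of $W_1(0)\Pi_0$. W.h.p., $|\gamma|=\sqrt m(1+o(1))$. For $l\ge2$, concentration of Gaussian norms and Proposition 5.4 give, w.h.p. and uniformly in $i$,
$$|w_{l,i}(0)|=\rho(1+o(1)),\qquad|\langle w_{l,i}(0),u_{l-1}\rangle|\le C\lambda\varepsilon=o(\rho).\tag{5.11}$$

**Parts 1 and 2.** Put $y=r/s_l$. In both parts, $y$ is bounded below and $r\to0$. Since $s_l\ge m\rho$ and $s_l$ is a negative power of $m$, we have $\delta=o(1)$ and $\lambda^2\delta=o(y)$.

Divide $w_{l,i}$ by $\varepsilon$ if $l=1$, and by $\rho$ if $l\ge2$. Let $A_i$ and $A_i^\perp$ be the lengths of its components parallel and perpendicular to $u_{l-1}$. By (5.8), (5.9) and (5.11), uniformly in $i$ and in the times considered,
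$$A_i=(1+o(1))\,ym|\gamma_i|+o(y),\qquad A_i^\perp=\chi_i+o(ym|\gamma_i|)+o(y).\tag{5.12}$$
Here $\chi_i=1$ if $l\ge2$. If $l=1$, the variables $\chi_i=|\Pi_0w_{1,i}(0)|/\varepsilon$ are independent copies of $\chi$, independent of $\gamma$.

For $M>0$, a union bound gives
$$\mathbb P\Big(\max_i\frac{1+\chi_i}{m|\gamma_i|}>M\Big)\le\frac CM .$$
In part 1, $y\to\infty$ uniformly. So $\max_iA_i^\perp/A_i\to0$ in probability, uniformly in time. This proves part 1.

In part 2, $y=x(1+o(1))$. Fix a small $\zeta>0$. By (5.12), w.h.p. $N_l(\phi)$ lies between the two counts
$$\#\big\{i:(1\pm\zeta)\,xm|\gamma_i|\tan\phi<\chi_i\mp\zeta\big\}.$$
These are binomial variables. By dominated convergence, their means tend to
$$\frac{\sqrt{2/\pi}\;\mathbb E(\chi_1\mp\zeta)_+}{(1\pm\zeta)\,x\tan\phi},$$
so they converge to Poisson variables with these means. Letting $\zeta\to0$ proves part 2.

**Part 3 for $l\ge2$.** W.h.p., at least $c\min(m,s_l)$ indices satisfy $|u_{l,i}|\le\rho$. For these indices, (5.8) gives
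$$|w_{l,i}-w_{l,i}(0)|\le(Cr_0+o(1))\rho$$
at all times. For small $r_0$, (5.11) then gives $\varphi_{l,i}>\pi/4$.

**Part 3 for $l=1$.** W.h.p., $|S_1|\ge cs_1$, which is a positive power of $m$. The set $S_1$ is independent of $W_1(0)\Pi_0$, and $\mathbb P(\chi\ge1/2)>0.6$. So w.h.p. at least $0.6|S_1|$ of its indices satisfy $|\Pi_0w_{1,i}(0)|\ge\varepsilon/2$.

Since $|(u_1)_{S_1}|\le\rho$, Propositions 5.4 and 5.5 give, simultaneously for all times,
$$\sum_{i\in S_1}|X_i|^2\le C|S_1|\varepsilon^2,\qquad\sum_{i\in S_1}|\Pi_0X_i|^2\le C|S_1|r_0^2\varepsilon^2,\qquad\sum_{i\in S_1}\mathcal E_{1,i}^2\le C\lambda^4\varepsilon^2 .$$
At each time, all but $0.1|S_1|+C\lambda^6$ indices of $S_1$ therefore satisfy
$$|X_i|\le C\varepsilon,\qquad|\Pi_0X_i|\le Cr_0\varepsilon,\qquad\mathcal E_{1,i}\le\varepsilon/\lambda .$$
On $S_1$, the middle term of (5.10) is $O(r_0\varepsilon)$. For small $r_0$, at least $0.4|S_1|$ neurons thus have $|\Pi_0w_{1,i}|\ge\varepsilon/4$ and $|\langle w_{1,i},v\rangle|\le C\varepsilon$. Their angles are bounded below by a positive constant. ∎

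Our last theorem locates the final stage condition in the nonlinear network. Its first part applies to the exponent $\alpha=2$ used in the main experiment of [4].

**Theorem 5.8** (threshold for the final stage condition). *Consider the nonlinear gradient flow (3.1) with $L=3$.*

1. *If $\alpha>7/4$, then w.h.p. the final stage condition holds at every time of the initial stage at which $|a|\ge\varepsilon m^{7/4}\log m$.*
2. *If $1/2<\alpha<7/4$, then w.h.p. it fails at every time of the initial stage.*

*Proof.* The conservation laws of the linear solution read
$$\langle\bar b^i,\bar b^j\rangle=\langle\bar w_{1,i},\bar w_{1,j}\rangle+(D_1)_{ij},\qquad\langle\bar b_i,\bar b_j\rangle=\bar a_i\bar a_j-(D_2)_{ij}.\tag{5.13}$$
By Gaussian tail bounds and Bernstein's inequality, w.h.p. $|w_{1,i}(0)|\le\lambda\varepsilon$ for all $i$, and $|(D_l)_{ij}|\le C\lambda\varepsilon^2\sqrt m$ for all $i\ne j$.

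**Part 1.** Put $\nu_{l,i}=ru_{l,i}$ for $l=1,2$. W.h.p., $|u_{l,i}|\ge\lambda^{-1/4}m^{-3/2}$ for both $l$ and all $i$. At the times considered, $r\ge\frac12\lambda\varepsilon m^{7/4}$. Hence
$$|\nu_{l,i}|\ge\tfrac12\lambda^{3/4}\varepsilon m^{1/4},\qquad\delta\le2r_0+o(1).$$

We claim that
$$c_i,\ \ r^{-1}a^Tb^i=\nu_{1,i}(1+O(\delta))+O(\lambda^2\varepsilon),\qquad a_i,\ \ r^{-1}b_ic=\nu_{2,i}(1+O(\delta))+O(\lambda^2\varepsilon).$$
For the linear solution, these four numbers are coordinates of $\bar W_1v$, $\bar g_1/r$, $\bar g_2$ and $\bar W_2\bar W_1v/r$. The claim then follows from (3.6) and Proposition 5.4. It transfers to the nonlinear solution by (5.6) and (5.7). Indeed,
$$|a^Tb^i-\bar a^T\bar b^i|\le|a|\,\mathcal E_{1,i}+|a-\bar a||\bar b^i|\le Cr\big(\lambda^2\varepsilon+\eta|\nu_{1,i}|\big),$$
the same estimate holds for $b_ic$, and $c_i,a_i$ change by at most $\mathcal E_{1,i},\mathcal E_{2,i}$. Thus each of the four numbers has the sign of its $\nu_{l,i}$. This gives the first two inequalities of Definition 4.1, and the other two for $i=j$.

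Let $i\ne j$. Then $(D_l)_{ij}=o(|\nu_{l,i}\nu_{l,j}|)$. By (5.8) and the claim, the two inner products in (5.13) equal $\nu_{l,i}\nu_{l,j}(1+O(\delta)+o(1))$, with $l=1$ and $l=2$ respectively. By (5.7), passing to the nonlinear solution changes them by at most
$$C\mathcal E_{l,i}(\rho+|\nu_{l,j}|)+C\mathcal E_{l,j}(\rho+|\nu_{l,i}|)+\mathcal E_{l,i}\mathcal E_{l,j}.$$
This is $o(|\nu_{l,i}\nu_{l,j}|)$, because (5.6) gives $\mathcal E_{l,i}=o(|\nu_{l,i}|)$ and
$$\frac{\rho\,\mathcal E_{l,i}}{|\nu_{l,i}\nu_{l,j}|}\le\frac{C\lambda^{5/2}\varepsilon^2m^{7/2}}r+\frac{C\lambda\varepsilon}{|\nu_{l,j}|}\le C\lambda^{3/2}\varepsilon m^{7/4}+o(1)\to0 .$$
The remaining inequalities follow.

**Part 2.** It suffices to find, at each time, three columns of $b$ whose pairwise inner products are negative. The product of the three corresponding numbers $c_ic_j\langle b^i,b^j\rangle$ is then nonpositive, so the condition fails.

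Let $S$ consist of the $3\lceil\lambda^7\rceil$ indices with the smallest $|u_{1,i}|$, and split it into triples in increasing order of the indices. W.h.p., $|u_{1,i}|\le\lambda^8m^{-3/2}$ on $S$.

*Step 1: decoupling $S$ from $D_1$.* Let $\theta'$ be a Gaussian initialization, with associated $u_1'$ and $D_1'$. Let $\zeta$ be an independent uniform unit vector. Put
$$\omega=\frac{u_1'-\zeta}{|u_1'-\zeta|},\qquad H=I-2\omega\omega^T,$$
and let $\theta(0)$ be obtained by applying $H$ to the first hidden layer of $\theta'$.

This $\theta(0)$ is again Gaussian. To see this, realize $\theta'$ as the rotation of a Gaussian $\theta''$ by an independent Haar matrix $O$ in the first hidden layer. Given $\theta''$, replacing $(O,\zeta)$ by $(QO,Q\zeta)$, for a fixed orthogonal $Q$, preserves their law and replaces $HO$ by $QHO$. So $HO$ is Haar distributed given $\theta''$, as required.

In this realization, $u_1=\zeta$, so $S$ is independent of $\theta'$. Moreover $D_1=HD_1'H$. The vectors $\omega$ and $D_1'\omega$ have rotation-invariant laws, and $\|D_1'\|\le9\rho^2$ w.h.p. Their coordinates are therefore w.h.p. $O(\lambda/\sqrt m)$ and $O(\lambda\rho^2/\sqrt m)$ respectively. Expanding $HD_1'H$ gives
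$$\max_{i,j}|(D_1-D_1')_{ij}|\le C\lambda^2\varepsilon^2 .$$

Given $S$, the $3\times3$ blocks of $D_1'$ belonging to different triples are independent and identically distributed. By the central limit theorem, the three off-diagonal entries of a block, divided by $\varepsilon^2\sqrt m$, converge to independent standard Gaussians. Hence w.h.p. at least $c\lambda^7$ triples satisfy
$$(D_1)_{ij}\le-\varepsilon^2\sqrt m\quad\text{for all three pairs.}\tag{5.14}$$

*Step 2: persistence of a negative triple.* Since $\alpha<7/4$, we have $\eta|(u_1)_S|\le C\lambda^{13}m^{-2}\le\varepsilon$. So (5.6) gives $\mathcal E_{1,S}\le C\lambda^2\varepsilon$ at all times. At each time, at most $C\lambda^6$ indices of $S$ have $\mathcal E_{1,i}>\varepsilon/\lambda$. Some triple satisfying (5.14) contains none of them.

For the indices of this triple, (5.7) and (5.8) give
$$|\bar b^i|\le C\rho,\qquad|\bar w_{1,i}|\le C\big(\lambda^2\varepsilon+\lambda^8m^{-3/2}\big)=o(\varepsilon m^{1/4}),$$
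where the last step uses $\alpha<7/4$. By (5.13), each of its three pairs satisfies
$$\langle b^i,b^j\rangle\le-\varepsilon^2\sqrt m+o(\varepsilon^2\sqrt m)+C\rho\varepsilon/\lambda<0 .\qquad∎$$
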